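# Short Proofs of the Regret Bounds for In-Context Censored Inventory Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study in-context generative posterior sampling (ICGPS), a policy that fills in unobserved demand with a learned model and orders the best quantity for the filled-in data. Mukherjee, Pham, Pibernik and Xu (2026) proved that its Bayesian regret exceeds that of the ideal sampler by at most a constant times $\sqrt{T\Delta}$, where $\Delta$ is the cumulative error of the model. We derive this theorem from one application of Pinsker's inequality per round, under weaker hypotheses and with the best possible constant. We also give a short proof of their $\widetilde O(\sqrt T)$ bound for Thompson sampling in the repeated newsvendor (R-NV). The argument treats each inventory level separately, uses no result from bandit convex optimization, and gives $O(\sqrt T)$. Since it applies directly to the learned policy, it also removes the overlap and drift assumptions from the final R-NV guarantee.

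## 1 Introduction

A retailer who runs out of stock does not learn how much more could have been sold. Each order therefore affects both the current cost and the data available later. Posterior sampling handles this by ordering as though one random draw from the posterior were the truth. Mukherjee et al. (2026), henceforth MPPX, analyze a version in which the draw is an entire demand trajectory produced by a learned model.

Their main theorem bounds the *deployment penalty*, the extra regret caused by replacing the posterior with the model. The proof compares the laws of two complete interactions. It combines the Donsker–Varadhan formula, a martingale moment generating function bound, a chain rule for trajectory divergences, and data processing. The resulting Kullback–Leibler (KL) divergence has its arguments in the wrong order. Reversing them takes two Hellinger comparisons and a uniform bound on a likelihood ratio.

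In this paper, we compare the two policies within a single round. Pinsker's inequality controls a difference of means by the KL divergence in either order, so none of the steps above is needed. We then reprove the newsvendor guarantees of MPPX, assuming only the elementary properties of entropy and KL divergence.

### 1.1 Contributions

Our theorems and corollary carry the same numbers as their counterparts in MPPX.

*Deployment penalty.* We prove Theorem 1 from Pinsker's inequality, whose short proof we include. Absolute continuity replaces the bounded likelihood ratio, and a factor $\sqrt{2+\log V_{\mathrm{comp}}}$ disappears from the bound.

*Repeated newsvendor.* We prove Theorem 2 from an inequality about three binary random variables. The bound has an explicit constant and no logarithm of $T$. Theorem 3 already has a short proof in MPPX, which we reproduce only to make Corollary 1 self-contained.

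### 1.2 Related Work

*Approximate posterior sampling.* The proof in MPPX is the only earlier proof of Theorem 1 that we know. Round-by-round comparison with the posterior is, however, an established technique. Wen et al. (2021) use Pinsker's inequality to turn predictive accuracy into decision quality. Qin et al. (2022) bound regret in linear bandits by an entropy term plus per-round Hellinger distances, and our Theorem 2 follows the same pattern. They also warn that the regret of posterior sampling along another policy's histories need not equal its regret along its own. Our observation is that the drift assumption of MPPX makes the two equal. K. W. Zhang et al. (2025) give a bound for generative Thompson sampling in terms of offline prediction loss.

*Information-theoretic regret bounds.* Charging regret to the entropy of the optimal action is the method of Russo and Van Roy (2016). Bubeck and Sellke (2019) track the entropy of each coordinate of a combinatorial action separately. Our proof of Theorem 2 applies their idea to a continuum of coordinates, and inequality (8) below is the one-coordinate case of a lemma in their Section 4.1. Each coordinate is an apple tasting problem (Helmbold et al., 2000). Grant and Leslie (2021) analyze Thompson sampling for a contextual form of that problem.

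*The newsvendor under censored demand.* Lugosi et al. (2017) obtain nearly optimal regret against arbitrary demand using exponential weights. W. Zhang et al. (2025) analyze Thompson sampling for Weibull demand. For general priors, MPPX construct a randomized surrogate loss and invoke the theorem of Bakhtiari et al. (2025) on one-dimensional convex bandits. We use instead the representation of the quantile loss as a mixture of threshold losses, familiar from forecast evaluation (Ehm et al., 2016).

## 2 Background

This section recalls the model and the policies, and then states the deployment bound. Logarithms are natural.

### 2.1 The censored inventory model

**Interaction.** A latent state $\omega$ is drawn from a prior on a standard Borel space. It determines demands $D_{1:T}\in[0,B]^T$. In round $t$, the policy chooses $X_t\in[0,B]$ using the history $H_{t-1}=((X_s,O_s))_{s<t}$ and fresh randomness. It then observes

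$$O_t=\psi(X_t,D_t):=\bigl(S_t,\mathbf 1\{D_t\le X_t\}\bigr),\qquad S_t:=\min\{D_t,X_t\}.$$

The loss is $\ell(x,d)=h(x-d)_++b(d-x)_+$ with $h,b>0$. We put $\gamma=b/(h+b)$.

**Posterior.** Let $\Pi_t$ be the conditional law of $\omega$ given $H_{t-1}$. It is the same function of the history under every policy, because the action probabilities cancel in Bayes' rule. Given $H_{t-1}$, the order $X_t$ is independent of $\omega$.

**Regret.** In the *task model*, $\omega=(P,D_{1:T})$, where the demand law $P$ has an arbitrary prior and the demands are i.i.d. from $P$. Let $f(x)=\int\ell(x,\cdot)\,dP$, and let $x^\star$ be a measurably chosen minimizer of $f$. Set

$$r(x,\omega)=f(x)-f(x^\star),\qquad r_t=r(X_t,\omega),\qquad \mathrm{BReg}_T(\pi)=\mathbb E\sum_{t=1}^T r_t ,$$

where the expectation is taken under the policy $\pi$.

### 2.2 Posterior sampling by completion

For a trajectory $w\in[0,B]^T$, the *oracle* $\hat x(w)$ is the smallest minimizer of $\sum_t\ell(x,w_t)$. Let $Q_t^\star$ be the law of $D_{1:T}$ under $\Pi_t$, and let $Q_{t,\theta}$ be the law proposed by the learned model. Both are functions of $H_{t-1}$.

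The *ideal policy* $\pi_\star$ draws a completion $W_t\sim Q_t^\star$ and orders $\hat x(W_t)$. The *deployed policy* $\pi_\theta$ does the same with $W_t\sim Q_{t,\theta}$. We write $\mathbb P_\star,\mathbb P_\theta$ for the two laws of $(\omega,W_{1:T},H_T)$, and $\mathbb E_\star,\mathbb E_\theta$ for the corresponding expectations.

### 2.3 Deployment penalty via a one-round comparison

**Definition 1 (Completion mismatch, MPPX).**

$$\Delta_T^{\mathrm{comp}}:=\sum_{t=1}^T\mathbb E_\theta\,\mathrm{KL}(Q_t^\star\,\|\,Q_{t,\theta}).$$

**Theorem 1 (Deployment penalty).** *Let $a\in\mathbb R$ and $B'>0$. Suppose that for every $t$:*

- *(A1) Overlap: $Q_{t,\theta}\ll Q_t^\star$ at every history.*
- *(A2) Deterministic drift: $\mathbb E_\star[r_t\mid H_{t-1}]=\mathbb E_\star[r_t]$, $\mathbb P_\star$-a.s.*
- *(A3) Bounded range: $r_t\in[a,a+B']$, $\mathbb P_\star$-a.s.*

*Then*

$$\bigl|\mathrm{BReg}_T(\pi_\theta)-\mathrm{BReg}_T(\pi_\star)\bigr|\le B'\sqrt{\tfrac T2\,\Delta_T^{\mathrm{comp}}}.\tag{1}$$

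**Proof Sketch.** By (A2), an ideal draw has expected regret $\mathbb E_\star[r_t]$ after almost every ideal history. By (A1), the same is true after almost every deployed history. Switching to a learned draw changes this expectation by at most $B'\sqrt{\mathrm{KL}(Q_t^\star\|Q_{t,\theta})/2}$, and we sum over $t$. The full proof is in Appendix A.2.

**Remark 1 (Interpretation of Theorem 1).** Conditions (A3) and (A2) are Assumptions 1 and 2 of MPPX. Their Assumption 3 adds to (A1) the bound $Q_{t,\theta}\le V_{\mathrm{comp}}Q_t^\star$ for a constant $V_{\mathrm{comp}}\ge1$. Their conclusion is

$$\mathrm{BReg}_T(\pi_\theta)\le\mathrm{BReg}_T(\pi_\star)+B'\sqrt{\tfrac{T(2+\log V_{\mathrm{comp}})}2\,\Delta_T^{\mathrm{comp}}},$$

which follows from (1). Our proof works for any measurable observation map and oracle, and any bounded measurable $r$. It therefore also covers a nonrandom risk function, as in Section 2 of MPPX, and their general template of censored problems.

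**Remark 2 (Sharpness).** The constant in (1) cannot be lowered. Take $T=1$, $h>b$, and demand known to be uniform on $\{0,B\}$. Then $r(x,\omega)=(h-b)x/2$, so we may take $B'=(h-b)B/2$. Let the model put masses $\frac12-\varepsilon$ and $\frac12+\varepsilon$ on $0$ and $B$. The left side of (1) is $B'\varepsilon$, and $\Delta_1^{\mathrm{comp}}=-\frac12\log(1-4\varepsilon^2)$. The ratio of the two sides tends to one as $\varepsilon\downarrow0$.

## 3 Theoretical analysis for the repeated newsvendor

Theorem 1 leaves two quantities to estimate: the regret of the ideal policy and the completion mismatch. We take them in turn and then state the combined guarantee.

### 3.1 Term I: Regret of posterior sampling

In their Theorem 2, MPPX view the ideal policy as classical Thompson sampling, $\pi_{\mathrm{TS}}$, which draws a task from the posterior and orders its $x^\star$. At a finite horizon this can differ from $\pi_\star$, which samples $\hat x(D_{1:T})$. We cover both by allowing an arbitrary target.

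**Theorem 2 (Regret on the R-NV).** *Fix any prior, any policy, and any measurable target $x^\circ=x^\circ(\omega)\in[0,B]$. Put*

$$p_t(y)=\mathbb P(x^\circ>y\mid H_{t-1}),\qquad q_t(y)=\mathbb P(X_t>y\mid H_{t-1}).$$

*Then*

$$\mathbb E\sum_{t=1}^T\bigl[\ell(X_t,D_t)-\ell(x^\circ,D_t)\bigr]\le(h+b)B\sqrt{\tfrac{T\log2}{2}}+\max\{h,b\}\sum_{t=1}^T\mathbb E\int_0^B|p_t(y)-q_t(y)|\,dy.\tag{2}$$

*In particular, in the task model, both $\pi=\pi_\star$ and $\pi=\pi_{\mathrm{TS}}$ satisfy*

$$\mathrm{BReg}_T(\pi)\le(h+b)B\sqrt{\tfrac{T\log2}{2}}.\tag{3}$$

**Proof Sketch.** The regret is an integral over inventory levels $y$. At level $y$, we only need to learn the bit $\mathbf 1\{x^\circ>y\}$, and any order above $y$ reveals whether $D_t\le y$. The regret at that level is controlled by the information gained about this bit, which totals at most $\log2$. The full proof is in Appendix A.3.

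**Remark 3 (Interpretation of Theorem 2).** Inequality (3) gives the $\widetilde O(\sqrt T)$ bound of MPPX without logarithmic factors. No discretization is needed, since the proof never uses the entropy of $x^\circ$ itself. Inequality (2) allows dependent and nonstationary demand.

### 3.2 Term II: From completion mismatch to observed mismatch

Let $k_t(x)$ be the KL divergence between the laws of $\psi(x,D_t)$ under $Q_t^\star$ and under $Q_{t,\theta}$, in that order. The *observed mismatch* is

$$\Delta_T^{\mathrm{obs}}:=\sum_{t=1}^T\mathbb E_\theta\,k_t(X_t).$$

As in the proof given by MPPX, list the coordinates of a round-$t$ completion with $D_t$ first. Consider the true and learned conditional laws of the $s$-th listed coordinate given the preceding ones. Let $\delta_{t,s}$ be their KL divergence, averaged over the preceding coordinates under $Q_t^\star$.

**Theorem 3 (Observed mismatch, MPPX).** *Let $\eta,c_{\mathrm{sc}}>0$. Suppose that $\mathbb P_\theta$-a.s., for every $t$:*

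- *(A4) Coverage: $\mathbb P_\theta(X_t=B\mid H_{t-1})\ge\eta$.*
- *(A5) Self-contraction: $\delta_{t,s}\le(c_{\mathrm{sc}}/s)\,\delta_{t,1}$ for $2\le s\le T$.*

*Then $\Delta_T^{\mathrm{comp}}\le\eta^{-1}(1+c_{\mathrm{sc}}\log T)\,\Delta_T^{\mathrm{obs}}$.*

Appendix A.4 recalls their argument.

### 3.3 Final regret of the deployed policy

**Corollary 1 (Regret of ICGPS).** *In the task model, let $L=B\max\{h,b\}$. Every learned model satisfies*

$$\mathrm{BReg}_T(\pi_\theta)\le(h+b)B\sqrt{\tfrac{T\log2}{2}}+L\sqrt{\tfrac T2\,\Delta_T^{\mathrm{comp}}}.\tag{4}$$

*If (A4) and (A5) hold, then*

$$\mathrm{BReg}_T(\pi_\theta)\le(h+b)B\sqrt{\tfrac{T\log2}{2}}+L\sqrt{\frac{T(1+c_{\mathrm{sc}}\log T)}{2\eta}\,\Delta_T^{\mathrm{obs}}}.\tag{5}$$

*If (A1)–(A3) also hold, $L$ may be replaced by $B'$ in either bound.*

The proof is in Appendix A.5. For $T\ge2$, inequality (5) implies Corollary 1 of MPPX.

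## 4 Conclusion

Under the hypotheses of MPPX, the deployment penalty is a sum of one-round errors, each controlled by Pinsker's inequality. For the newsvendor, splitting the loss by inventory level reduces the regret analysis to learning one bit at each level. That argument runs along the histories of the deployed policy, so the final guarantee needs neither overlap nor deterministic drift. Coverage and self-contraction are still used to pass from the completion mismatch to its observable counterpart.

## Appendix A: Theoretical Proofs

### A.1 Standard Lemma

The following statement and proof are classical; see Tsybakov (2009, Lemma 2.5).

**Lemma 1 (Pinsker's inequality).** *Let $\mu,\nu$ be probability measures. If $g$ lies in an interval of length $c>0$ almost everywhere under both, then*

$$\Bigl|\int g\,d\mu-\int g\,d\nu\Bigr|\le c\sqrt{\mathrm{KL}(\mu\|\nu)/2}.$$

*Proof.* Assume the divergence is finite. Put $\rho=d\mu/d\nu$ and $\phi(z)=z\log z-z+1$. The function $(2z+4)\phi(z)-3(z-1)^2$ and its derivative vanish at $z=1$. Its second derivative is $4(\log z+1/z-1)\ge0$, so the function is nonnegative. Centering $g$ at the midpoint of the interval and applying Cauchy–Schwarz gives

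$$\Bigl|\int g\,(\rho-1)\,d\nu\Bigr|\le\frac c2\int|\rho-1|\,d\nu\le\frac c2\Bigl(\int\frac{2\rho+4}3\,d\nu\int\phi(\rho)\,d\nu\Bigr)^{1/2}=\frac c2\sqrt{2\,\mathrm{KL}(\mu\|\nu)}.\qquad\blacksquare$$

### A.2 Proof of Theorem 1

The two policies differ only in how they draw the completions. By (A1), $\mathbb P_\theta\ll\mathbb P_\star$, with density $\prod_t(dQ_{t,\theta}/dQ_t^\star)(W_t)$.

Let $g_t(w)=\int r(\hat x(w),\omega)\,\Pi_t(d\omega)$ be the posterior expected regret of acting on the completion $w$. Since $W_t$ and $\omega$ are independent given $H_{t-1}$,

$$\mathbb E_\star[r_t\mid H_{t-1}]=\int g_t\,dQ_t^\star,\qquad\mathbb E_\theta[r_t\mid H_{t-1}]=\int g_t\,dQ_{t,\theta}.$$

By (A2) and (A3), $\mathbb P_\star$-almost every history satisfies

$$\int g_t\,dQ_t^\star=\mathbb E_\star[r_t]\qquad\text{and}\qquad g_t\in[a,a+B']\quad Q_t^\star\text{-a.e.}$$

Hence $\mathbb P_\theta$-almost every history does too. By (A1), the range bound also holds $Q_{t,\theta}$-a.e. Lemma 1 with $\mu=Q_t^\star$ and $\nu=Q_{t,\theta}$ now gives

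$$\bigl|\mathbb E_\theta[r_t\mid H_{t-1}]-\mathbb E_\star[r_t]\bigr|\le B'\sqrt{\mathrm{KL}(Q_t^\star\|Q_{t,\theta})/2}\qquad\mathbb P_\theta\text{-a.s.}$$

Take $\mathbb E_\theta$ and sum over $t$. This proves (1), because Cauchy–Schwarz gives

$$\sum_{t=1}^T\mathbb E_\theta\sqrt{\mathrm{KL}(Q_t^\star\|Q_{t,\theta})/2}\le\sqrt{\tfrac T2\,\Delta_T^{\mathrm{comp}}}.\qquad\blacksquare\tag{6}$$

### A.3 Proof of Theorem 2

We write $\mathrm{Ent}$ for Shannon entropy and $I$ for mutual information.

#### A.3.1 Supporting Lemma

**Lemma 2 (One inventory level).** *Let $A,A',Z$ be $\{0,1\}$-valued random variables, with $A'$ independent of $(A,Z)$. Put $p=\mathbb EA$, $q=\mathbb EA'$ and $\kappa=\max\{\gamma,1-\gamma\}$. Then*

$$\mathbb E\bigl[(A'-A)(Z-\gamma)\bigr]\le\sqrt{I\bigl(A;(A',A'Z)\bigr)/2}+\kappa\,|p-q|.$$

*Proof.* Let $u=\mathbb EZ-\gamma$ and $v=\mathbb E[Z\mid A=1]-\gamma$, taking $v=u$ if $p=0$. Then $|u|,|v|\le\kappa$. With $m=\min\{p,q\}$, the left side equals

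$$qu-pv=m(u-v)+(q-m)u-(p-m)v\le\sqrt{pq}\,|u-v|+\kappa\,|p-q|.\tag{7}$$

If $p=0$ we are done. Otherwise, condition on $A'$, which is independent of $(A,Z)$. The product $A'Z$ equals $Z$ when $A'=1$ and is constant when $A'=0$. Therefore

$$I\bigl(A;(A',A'Z)\bigr)=q\,I(A;Z)\ge qp\,\mathrm{KL}\bigl(\mathrm{Law}(Z\mid A=1)\,\|\,\mathrm{Law}(Z)\bigr)\ge2pq\,(u-v)^2.\tag{8}$$

The first inequality drops the nonnegative term for $A=0$ from $I(A;Z)$, and the second is Lemma 1. Substitute (8) into (7). $\blacksquare$

#### A.3.2 Proof of the Theorem

For $y\ne d$, the derivative of $\ell(y,d)$ in $y$ is $(h+b)(\mathbf 1\{d\le y\}-\gamma)$. Hence

$$\ell(X_t,D_t)-\ell(x^\circ,D_t)=(h+b)\int_0^B\bigl(\mathbf 1\{X_t>y\}-\mathbf 1\{x^\circ>y\}\bigr)\bigl(\mathbf 1\{D_t\le y\}-\gamma\bigr)\,dy.\tag{9}$$

Fix $y$, and set

$$A=\mathbf 1\{x^\circ>y\},\qquad A_t=\mathbf 1\{X_t>y\},\qquad Z_t=\mathbf 1\{D_t\le y\}.$$

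Given $H_{t-1}$, the variable $A_t$ is independent of $(A,Z_t)$. Apply Lemma 2 conditionally on $H_{t-1}$, and average using Jensen's inequality. This gives

$$\mathbb E\bigl[(A_t-A)(Z_t-\gamma)\bigr]\le\sqrt{J_t/2}+\kappa\,\mathbb E|p_t(y)-q_t(y)|,\tag{10}$$

where

$$J_t=\mathrm{Ent}(A\mid H_{t-1})-\mathrm{Ent}(A\mid H_{t-1},A_t,A_tZ_t).$$

Both $A_t$ and $A_tZ_t=\mathbf 1\{S_t\le y<X_t\}$ are determined by $H_t$. Thus $J_t\le\mathrm{Ent}(A\mid H_{t-1})-\mathrm{Ent}(A\mid H_t)$, and telescoping yields $\sum_tJ_t\le\mathrm{Ent}(A)\le\log2$. By Cauchy–Schwarz,

$$\sum_{t=1}^T\sqrt{J_t/2}\le\sqrt{\tfrac{T\log2}2}.$$

Now sum (10) over $t$ and integrate over $y$. The integrands are bounded, so Fubini's theorem applies. Since $(h+b)\kappa=\max\{h,b\}$, identity (9) gives (2).

In the task model, $D_t$ is independent of $X_t$ given $P$, and $x^\star$ is a function of $P$. Together with the definition of $\hat x$, this shows that every policy satisfies

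$$\mathrm{BReg}_T(\pi)=\mathbb E\sum_{t=1}^T\bigl[\ell(X_t,D_t)-\ell(x^\star,D_t)\bigr]\le\mathbb E\sum_{t=1}^T\bigl[\ell(X_t,D_t)-\ell(\hat x(D_{1:T}),D_t)\bigr].\tag{11}$$

Take $x^\circ=x^\star$ for $\pi_{\mathrm{TS}}$, and $x^\circ=\hat x(D_{1:T})$ for $\pi_\star$. In each case $X_t$ and $x^\circ$ have the same law given $H_{t-1}$, so $p_t=q_t$. Then (2) and (11) give (3). $\blacksquare$

### A.4 Proof of Theorem 3

The chain rule for KL divergence, (A5), and $\sum_{s=2}^T1/s\le\log T$ give

$$\mathrm{KL}(Q_t^\star\|Q_{t,\theta})=\sum_{s=1}^T\delta_{t,s}\le(1+c_{\mathrm{sc}}\log T)\,\delta_{t,1}.$$

Since $\psi(B,d)=(d,1)$, we have $k_t(B)=\delta_{t,1}$. Since $k_t\ge0$, (A4) implies $\eta\,\delta_{t,1}\le\mathbb E_\theta[k_t(X_t)\mid H_{t-1}]$. Combine the two inequalities, take $\mathbb E_\theta$, and sum over $t$. $\blacksquare$

### A.5 Proof of Corollary 1

Apply (2) to $\pi_\theta$ with $x^\circ=\hat x(D_{1:T})$. Then $p_t(y)$ and $q_t(y)$ are the probabilities of the set $\{w:\hat x(w)>y\}$ under $Q_t^\star$ and $Q_{t,\theta}$, respectively. By Lemma 1,

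$$|p_t(y)-q_t(y)|\le\sqrt{\mathrm{KL}(Q_t^\star\|Q_{t,\theta})/2}.$$

Inequality (4) follows from (11) and (6), neither of which uses (A1)–(A3). When (A1)–(A3) hold, (1) and (3) give (4) with $B'$ in place of $L$. In either case, Theorem 3 turns (4) into (5). $\blacksquare$
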